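\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{xmpl}[thrm]{Example}
\newtheorem{rmrk}[thrm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\Bary}{\operatorname{Bar}}
\newcommand{\G}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Abar}{\overline{\mathcal{A}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Fc}{\mathcal{F}^{\delta}}
\newcommand{\Fd}{\mathbf{F}^{\delta,K}}
\newcommand{\bs}{{\bm\sigma}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Convergence of Discrete Splines in Wasserstein Spaces\\ via Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

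\begin{abstract}
This paper gives a short proof of the theorem of Justiniano, Rumpf and Erbar
that time discrete Wasserstein spline energies converge in the sense of Mosco on
Gaussian distributions with diagonal covariance. By Jensen's inequality, neither
sampling a curve nor extending a discrete curve in time increases the energy.
These two facts yield compactness, both Mosco inequalities and the convergence
of minimizers. No consistency estimate for the energies and no approximation by
smooth curves is needed. The argument covers natural, Hermite and periodic
boundary conditions, includes the unregularized energy, and shows that the whole
sequence of minimizers converges strongly. An example demonstrates that the
statement has to allow limits with degenerate covariance.
\end{abstract}

\section{Introduction}\label{sec:intro}
In this paper we revisit the passage from discrete to continuous time for energy
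splines (E-splines). These are curves of probability measures that pass through
given key frames with least total squared acceleration.

Second order interpolation in Wasserstein space was introduced by Benamou et
al.~\cite{BGV} and by Chen et al.~\cite{CCG}. Justiniano, Rumpf and
Erbar~\cite{JRE} discretized the acceleration of a tuple $(\mu_0,\dots,\mu_K)$
through the distance of each measure from the barycenter of its neighbours.
Together with a multiple of the path energy, this gives the functional
\begin{equation}\label{eq:discrete}
4K^3\sum_{k=1}^{K-1}\Wass^2\bigl(\mu_k,\Bary(\mu_{k-1},\mu_{k+1})\bigr)
+\delta K\sum_{k=1}^{K}\Wass^2(\mu_{k-1},\mu_k).
\end{equation}
Their main convergence result \cite[Theorem~5.5]{JRE} concerns centered Gaussians
with diagonal covariance and $\delta>0$. It states that the constrained discrete
functionals Mosco converge in $H^2$, that sequences of bounded energy have weakly
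convergent subsequences, and that discrete minimizers converge weakly, up to a
subsequence, to a continuous minimizer.

The proof in \cite{JRE}, the only one we know of, adapts the analysis of
Riemannian splines by Heeren et al.~\cite{HRW}. It bounds the error in the path
energy by $\mathcal O(K^{-1})$, using estimates from \cite[Lemma~4.2]{HRW}. It
obtains recovery sequences for $C^3$ curves from an interpolation result
\cite[Lemma~4.3]{HRW}, and reaches $H^2$ curves by a density theorem under
constraints \cite[Lemma~4.6]{HRW}.

We dispense with all of these steps. In their place we use that
\[
\text{energy of the extension}\le\text{energy of the tuple},\qquad
\text{energy of the samples}\le\text{energy of the curve}.
\]
Both inequalities hold for every $K$, every tuple and every $H^2$ curve, with no
error term. The first gives compactness and the lower bound. The second gives the
upper bound. Since the energy is essentially a squared Hilbert norm, it also
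forces the recovery sequence to converge strongly.

The result, Theorem~\ref{thm:main}, goes beyond \cite{JRE} in that $\delta=0$ is
allowed and the whole sequence of minimizers converges strongly. It also makes two
points of the formulation precise. Limit curves may touch the boundary of the cone
of positive definite matrices, and the discrete boundary conditions have to be
compatible with the continuous ones. We show that the statement is false without
either proviso.

The tools are classical. The temporal extension is the one used in \cite{JRE}; it
is Schoenberg's quadratic B-spline curve \cite{Sch46}. That it preserves the second
order term of the energy was observed in \cite[Lemma~5.3]{JRE}, and the lower
bound rests on weak lower semicontinuity there as here. Writing difference
quotients as averages of derivatives is a standard device of spline theory,
cf.~\cite{Sch73}. The step from weak to strong convergence is the Radon--Riesz
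argument. Scholtes et al.~\cite{SSW} analysed discrete elasticae by a pair of
sampling and reconstruction operators, corrected to meet the constraints, which
raise the energy by at most $\mathcal O(K^{-1})$ under a priori regularity bounds.
Our contribution is to notice that here the full energy does not rise at all, and
that this suffices for the theorem. No result of \cite{JRE} or \cite{HRW} is
assumed.

\paragraph{Organization.}
Section~\ref{sec:background} recalls the energies and evaluates them on diagonal
Gaussians. Section~\ref{sec:splines} sets up the two interpolation problems. The
convergence proof is Section~\ref{sec:convergence}. Section~\ref{sec:sharp}, which
the proof does not use, justifies the two provisos.

\section{Background}\label{sec:background}
In this section we reduce the Wasserstein energies to Euclidean ones. The formulas
are known, cf.~\cite[Section~4]{JRE}, and are derived for completeness.

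\subsection{Energies in Wasserstein space}
For $\mu,\nu\in\mathcal P_2(\R^d)$, let $\Wass^2(\mu,\nu)$ be the minimum of
$\mathbb E|X-Y|^2$ over all couplings $X\sim\mu$, $Y\sim\nu$. A barycenter
$\Bary(\mu,\nu)$ is a minimizer of $\Wass^2(\mu,\cdot)+\Wass^2(\nu,\cdot)$. The
tangent space $T_\mu$ is the closure of $\{\nabla\varphi:\varphi\in
C_c^\infty(\R^d)\}$ in $L^2(\mu)$. Along an absolutely continuous curve, the
continuity equation $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$ has, up to null sets,
exactly one solution $v_t\in T_{\mu_t}$, and this is the solution of least
$L^2(\mu_t)$ norm \cite[Theorem~8.3.1, Proposition~8.4.5]{AGS}. With this field,
the continuous counterpart of \eqref{eq:discrete} is
\begin{equation}\label{eq:continuous}
\int_0^1\!\int_{\R^d}\Bigl(\bigl|\dot v_t+\tfrac12\nabla|v_t|^2\bigr|^2
+\delta|v_t|^2\Bigr)\dd\mu_t\dd t .
\end{equation}

\subsection{Gaussian distributions with diagonal covariance}
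We identify diagonal matrices with vectors in $\R^d$, and read products and
inequalities componentwise. Let $Z$ be a standard Gaussian vector. For
$\sigma\ge0$ we write $\G_\sigma=\G(0,\sigma^2)$ for the law of $\sigma Z$. Let
$H=H^2((0,1);\R^d)$. This space embeds compactly into $C^1([0,1];\R^d)$, and we
call $\sigma\in H$ positive if $\sigma>0$ on $[0,1]$.

\begin{lmm}\label{lem:gauss}
For vectors $\sigma,\tau>0$ one has $\Wass(\G_\sigma,\G_\tau)=|\sigma-\tau|$, and
the only barycenter of $\G_\sigma$ and $\G_\tau$ is $\G_{(\sigma+\tau)/2}$. For a
positive curve $\sigma\in H$, the energy \eqref{eq:continuous} of
$\mu_t=\G_{\sigma(t)}$ equals
\begin{equation}\label{eq:Fc}
\Fc[\sigma]:=\int_0^1\bigl(|\ddot\sigma|^2+\delta|\dot\sigma|^2\bigr)\dd t .
\end{equation}
\end{lmm}
\begin{proof}
Let $(X,Y)$ couple $\G_\sigma$ with some $\rho\in\mathcal P_2(\R^d)$, and put
$r_j=(\mathbb E Y_j^2)^{1/2}$. The Cauchy--Schwarz inequality
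$\mathbb E X_jY_j\le\sigma_jr_j$ gives $\mathbb E|X-Y|^2\ge|\sigma-r|^2$, with
equality exactly if $Y=r\sigma^{-1}X$. Hence $\Wass(\G_\sigma,\rho)\ge|\sigma-r|$,
with equality exactly if $\rho=\G_r$. The first two claims follow, because
$|\sigma-r|^2+|\tau-r|^2$ is minimal only at $r=(\sigma+\tau)/2$.

The paths $t\mapsto\sigma(t)Z$ are integral curves of
$v_t(x)=\dot\sigma\sigma^{-1}x$, so this field solves the continuity equation. It
is the gradient of a quadratic polynomial, and cutting off the polynomial shows
$v_t\in T_{\mu_t}$. Finally,
$\dot v_t+\frac12\nabla|v_t|^2=\ddot\sigma\sigma^{-1}x$, and inserting
$x=\sigma(t)Z$ gives \eqref{eq:Fc}.
\end{proof}

\section{Gaussian E-splines}\label{sec:splines}
We now state the interpolation problems in terms of standard deviations. Fix
$\delta\ge0$ and $I\ge2$, times $0\le\bar t_1<\dots<\bar t_I\le1$, and key frames
$\bar\sigma_1,\dots,\bar\sigma_I>0$. Throughout, $K\to\infty$ along a sequence of
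integers for which every $K\bar t_i$ is an integer. We write $h=1/K$ and $t_k=kh$,
also for half-integers $k$. By Lemma~\ref{lem:gauss}, the energy
\eqref{eq:discrete} of a positive tuple $\bs=(\sigma_0,\dots,\sigma_K)$ is
\begin{equation}\label{eq:Fd}
\Fd[\bs]:=h\sum_{k=1}^{K-1}|a_k|^2+\delta h\sum_{k=1}^K|w_k|^2,\qquad
w_k=\frac{\sigma_k-\sigma_{k-1}}h,\quad a_k=\frac{w_{k+1}-w_k}h .
\end{equation}
We use \eqref{eq:Fc} and \eqref{eq:Fd} for curves and tuples of any sign.

The interpolation constraints are $\sigma(\bar t_i)=\bar\sigma_i$ for curves and
$\sigma_{K\bar t_i}=\bar\sigma_i$ for tuples. In addition we fix one of the
following rows of boundary conditions:
\[
\begin{array}{lll}
&\text{curves}&\text{tuples}\\[2pt]
\text{natural:}&\text{none}&\text{none}\\
\text{Hermite:}&\dot\sigma(0)=p,\ \ \dot\sigma(1)=q&w_1=p^K,\ \ w_K=q^K\\
\text{periodic:}\quad&\sigma(0)=\sigma(1),\ \ \dot\sigma(0)=\dot\sigma(1)\quad
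&\sigma_0=\sigma_{K-1},\ \ \sigma_1=\sigma_K .
\end{array}
\]
In the Hermite case $\bar t_1=0$ and $\bar t_I=1$, so the first two and last two
entries of a tuple are prescribed, and we require $p^K\to p$ and $q^K\to q$. In the
periodic case we require $\bar t_1>0$ or $\bar t_I<1$, as in \cite{HRW}.

Let $\A\subset H$ and $\A^K$ be the sets of positive curves and positive tuples
that satisfy all constraints. The set $\A$ contains a curve $\sigma^\circ$: choose
$\log\sigma^\circ$ by polynomial Hermite interpolation. The closure $\Abar$ of $\A$
consists of the nonnegative curves $\sigma\in H$ that satisfy the constraints.
Indeed, these form a closed convex set, and
$(1-\varepsilon)\sigma+\varepsilon\sigma^\circ\in\A$ for $0<\varepsilon<1$.

Since $I\ge2$, Poincar\'e's inequality shows that
\begin{equation}\label{eq:norm}
\|\sigma\|^2:=\Fc[\sigma]+\sum_{i=1}^I|\sigma(\bar t_i)|^2
\end{equation}
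defines an equivalent Hilbert norm on $H$, which we use from now on. The sum is
constant on $\Abar$. By the projection theorem, $\Fc$ therefore has exactly one
minimizer $\sigma^*$ on $\Abar$.

\section{Convergence of the discrete splines}\label{sec:convergence}
In this section we compare the two problems through two maps. The \emph{samples}
of $u\in H$ are $S^Ku=(u(t_0),\dots,u(t_K))$. The \emph{extension} of a tuple
$\bs$ is given, for $1\le k\le K-1$ and $0\le s\le1$, by
\begin{equation}\label{eq:eta}
\eta_\bs(t_{k-1/2}+sh)=\tfrac12(1-s)^2\,\sigma_{k-1}
+\bigl(\tfrac12+s-s^2\bigr)\sigma_k+\tfrac12s^2\,\sigma_{k+1}.
\end{equation}
On the end intervals $[0,t_{1/2}]$ and $[t_{K-1/2},1]$ we set
$\eta_\bs(t)=\sigma_0+tw_1$ and $\eta_\bs(t)=\sigma_K-(1-t)w_K$. This is the
extension of \cite[Section~5]{JRE}, written as a convex combination. In particular,
positive tuples have positive extensions. At $t_{k-1/2}$ both adjacent pieces have
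value $(\sigma_{k-1}+\sigma_k)/2$ and derivative $w_k$. Thus $\eta_\bs$ lies in $H$
and determines $\bs$.

The difference $\eta_\bs(t_k)-\sigma_k$ vanishes for $k=0,K$ and equals $h^2a_k/8$
otherwise. As $h|a_k|^2\le\Fd[\bs]$, we get
\begin{equation}\label{eq:nodes}
\max_k|\eta_\bs(t_k)-\sigma_k|^2\le h^3\,\Fd[\bs].
\end{equation}

\begin{lmm}[Neither map increases the energy]\label{lem:jensen}
For every tuple $\bs$ and every $u\in H$,
\[
\Fc[\eta_\bs]\le\Fd[\bs]\qquad\text{and}\qquad\Fd[S^Ku]\le\Fc[u].
\]
\end{lmm}
\begin{proof}
On $[t_{k-1/2},t_{k+1/2}]$ we have $\dot\eta_\bs=(1-s)w_k+sw_{k+1}$ and
$\ddot\eta_\bs=a_k$. By convexity, this interval contributes at most
$h|a_k|^2+\frac{\delta h}2(|w_k|^2+|w_{k+1}|^2)$ to $\Fc[\eta_\bs]$. The end
intervals contribute $\frac{\delta h}2(|w_1|^2+|w_K|^2)$. These terms add up to
$\Fd[\bs]$.

The difference quotients of $S^Ku$ are the averages
\[
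w_k=\frac1h\int_{t_{k-1}}^{t_k}\dot u\dd t,\qquad
a_k=\frac1{h^2}\int_0^h\!\int_{t_{k-1}+r}^{t_k+r}\ddot u\dd t\dd r .
\]
Applying Jensen's inequality and summing over $k$ gives
\[
h\sum_{k=1}^K|w_k|^2\le\int_0^1|\dot u|^2\dd t,\qquad
h\sum_{k=1}^{K-1}|a_k|^2\le\frac1h\int_0^h\!\int_r^{1-h+r}|\ddot u|^2\dd t\dd r
\le\int_0^1|\ddot u|^2\dd t .\qedhere
\]
\end{proof}

The first inequality controls all sequences of bounded energy.

\begin{lmm}[Sequences of bounded energy]\label{lem:limit}
Let $\bs^K\in\A^K$ with $\sup_K\Fd[\bs^K]<\infty$. Then $\eta^K=\eta_{\bs^K}$ is
bounded in $H$. If $\eta^K\rightharpoonup\sigma$ along a subsequence, then along
that subsequence:
\begin{enumerate}
\item[(a)] $\max_k|\sigma^K_k-\sigma(t_k)|\to0$, and $\sigma\in\Abar$;
\item[(b)] $\Fc[\sigma]\le\liminf\Fd[\bs^K]$;
\item[(c)] if $\limsup\Fd[\bs^K]\le\Fc[\sigma]$, then $\eta^K\to\sigma$ strongly
in $H$.
\end{enumerate}
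\end{lmm}
\begin{proof}
Put $c=\sum_i|\bar\sigma_i|^2$. Lemma~\ref{lem:jensen} and \eqref{eq:nodes} give
\begin{equation}\label{eq:key}
\|\eta^K\|^2\le\Fd[\bs^K]+c+o(1),
\end{equation}
so the sequence is bounded. If $\eta^K\rightharpoonup\sigma$, then
$\eta^K\to\sigma$ in $C^1$, and \eqref{eq:nodes} yields the limit in (a). Hence
$\sigma\ge0$ and $\sigma(\bar t_i)=\bar\sigma_i$. Moreover,
$w^K_1=\dot\eta^K(0)\to\dot\sigma(0)$ and $w^K_K=\dot\eta^K(1)\to\dot\sigma(1)$. So
the boundary conditions pass to the limit; the periodic one does because it reads
$\sigma^K_0=\sigma^K_{K-1}$, $w^K_1=w^K_K$. Thus $\sigma\in\Abar$ and
$\|\sigma\|^2=\Fc[\sigma]+c$.

Weak convergence and \eqref{eq:key} now give
\[
0\le\|\eta^K-\sigma\|^2=\|\eta^K\|^2-\|\sigma\|^2+o(1)
\le\Fd[\bs^K]-\Fc[\sigma]+o(1),
\]
which proves both (b) and (c).
\end{proof}

To use the second inequality we need admissible samples. For natural boundary
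conditions and $\sigma\in\A$, the case on which \cite{JRE} concentrates, we have
$S^K\sigma\in\A^K$ and there is nothing to do. The next lemma covers the other
cases.

\begin{lmm}[Admissible samples]\label{lem:samples}
For every $\sigma\in\Abar$ there are $u^K\to\sigma$ in $H$ such that
$S^Ku^K\in\A^K$ for all large $K$.
\end{lmm}
\begin{proof}
The claim says that the distance from $\sigma$ to $\{u\in H:S^Ku\in\A^K\}$ tends to
zero. By the triangle inequality we may assume $\sigma\in\A$. Then any sequence
$u^K\to\sigma$ is eventually positive. In the natural case take $u^K=\sigma$.

In the Hermite case put $x^K=\sigma(0)$ and $y^K=p^K$. In the periodic case assume
$\bar t_1>0$, reversing time if necessary, and put $x^K=\sigma(1-h)$ and
$y^K=(\sigma(1)-\sigma(1-h))/h$. Fix a smooth function $\chi$ that equals $1$ near
$0$ and vanishes on $[\frac12,1]$ and at every nonzero $\bar t_i$. Define
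\[
u^K(t)=\sigma(t)+\chi(t)\Bigl[x^K-\sigma(0)
+t\Bigl(y^K-\frac{\sigma(h)-\sigma(0)}h\Bigr)\Bigr].
\]
Since $x^K\to\sigma(0)$ and $y^K\to\dot\sigma(0)$, we have $u^K\to\sigma$ in $H$.
The values at the $\bar t_i$ are unchanged, and $u^K(0)=x^K$, $u^K(h)=x^K+hy^K$ for
large $K$. This is the periodic condition, respectively the Hermite condition at
$0$. In the Hermite case we add the mirrored correction at $1$.
\end{proof}

We build the constraints into two functionals on $H$,
\[
\J^K[\eta]=\begin{cases}\Fd[\bs]&\text{if }\eta=\eta_\bs,\ \bs\in\A^K,\\
\infty&\text{otherwise,}\end{cases}\qquad
\J[\sigma]=\begin{cases}\Fc[\sigma]&\text{if }\sigma\in\Abar,\\
\infty&\text{otherwise.}\end{cases}
\]

\begin{dfntn}[Mosco \cite{Mo}]
We say that $\J^K$ Mosco converges to $\J$ if two conditions hold for each
$\sigma\in H$:
\begin{itemize}
\item \emph{Lower bound:} $\J[\sigma]\le\liminf\J^K[\eta^K]$ whenever
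$\eta^K\rightharpoonup\sigma$.
\item \emph{Upper bound:} $\limsup\J^K[\eta^K]\le\J[\sigma]$ for some strongly
convergent sequence $\eta^K\to\sigma$, called a recovery sequence.
\end{itemize}
\end{dfntn}

\begin{thrm}[Convergence of energies and minimizers]\label{thm:main}
Let $\delta\ge0$, and impose any of the three boundary conditions of
Section~\ref{sec:splines}.
\begin{enumerate}
\item[(i)] $\J^K$ Mosco converges to $\J$.
\item[(ii)] Every sequence with $\sup_K\J^K[\eta^K]<\infty$ has a subsequence that
converges weakly in $H$ to an element of $\Abar$.
\item[(iii)] If $\J^K[\eta^K]\le\inf\J^K+o(1)$, in particular if the $\eta^K$ are
minimizers, then $\eta^K$ converges strongly in $H$ to the minimizer $\sigma^*$
of $\J$.
\end{enumerate}
\end{thrm}
\begin{proof}
Lemma~\ref{lem:limit} gives (ii). It also gives the lower bound: if the lower limit
is finite, apply (a) and (b) to a subsequence that realizes it.

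For the upper bound we may assume $\sigma\in\Abar$. Take $u^K$ from
Lemma~\ref{lem:samples}, and let $\eta^K$ be the extension of $S^Ku^K$. For large
$K$, Lemma~\ref{lem:jensen} gives
\[
\J^K[\eta^K]=\Fd[S^Ku^K]\le\Fc[u^K]\longrightarrow\J[\sigma].
\]
By Lemma~\ref{lem:limit}, $\eta^K$ is bounded. Since $u^K\to\sigma$ uniformly, (a)
shows that its only weak cluster point is $\sigma$. Hence
$\eta^K\rightharpoonup\sigma$, and the convergence is strong by (c).

In (iii), comparison with a recovery sequence for $\sigma^*$ gives
$\limsup\J^K[\eta^K]\le\J[\sigma^*]$. So $\eta^K$ is bounded, and by (a) and (b)
each weak cluster point minimizes $\J$ and thus equals $\sigma^*$. Again (c) makes
the convergence strong.
\end{proof}

\begin{rmrk}[The original statement]
On positive curves, $\J^K$ and $\J$ are the functionals
$\hat{\mathcal F}^{\delta,K}+\mathcal I^K$ and $\hat{\mathcal F}^\delta+\mathcal I$
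of \cite[Theorem~5.5]{JRE}. Recovery sequences of positive curves are eventually
positive, so (i) contains the Mosco convergence asserted there. Parts (ii) and
(iii) give the other two assertions, with limits in $\Abar$. Whenever
$\hat{\mathcal F}^\delta+\mathcal I$ has a minimizer among positive curves, it is
the limit $\sigma^*$ in (iii), because $\inf_\A\Fc=\min_{\Abar}\Fc$. The proof is
unchanged if the tuples in $\A^K$ are only required to be nonnegative.
\end{rmrk}

\section{Degenerate limits and boundary conditions}\label{sec:sharp}
We close by showing that the provisos in the formulation are necessary. First,
limits in (ii) and (iii) need not be positive, even if $\delta>0$ and every discrete
problem has a positive minimizer.

\begin{xmpl}[Positive minimizers with a degenerate limit]
Let $d=1$, $\delta=1$ and $K$ be even. Impose natural boundary conditions and the
constraints $\sigma(0)=1$, $\sigma(\frac12)=b:=\tanh\frac12$. Define
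$\omega=\omega_K$ by $2\sinh(\omega h/2)=h$, so that $\omega<1$ and $\omega\to1$.
Set
\[
g(t)=\frac{\cosh(\omega t)}{\cosh(\omega/2)\cosh(\omega h/2)},\qquad
\phi_k=\begin{cases}2-g(t_{k-1/2}),&0\le k\le K/2,\\
g(1-t_{k-1/2}),&K/2<k\le K+1.\end{cases}
\]
Then $\phi_k>0$, $\phi_0=\phi_1$ and $\phi_{K+1}=\phi_K$. The two formulas agree at
$k=K/2$ and $k=K/2+1$, since $g(\frac{1-h}2)+g(\frac{1+h}2)=2$. As $g$ equals its
own second difference quotient,
\[
\phi_k-h^{-2}(\phi_{k+1}-2\phi_k+\phi_{k-1})=
\begin{cases}2,&1\le k\le K/2,\\0,&K/2<k\le K.\end{cases}
\]
Hence every multiple of $\phi$ satisfies the Lagrange condition for minimizing the
convex function \eqref{eq:Fd} of $(w_k)_k$ with $h\sum_{k=1}^{K/2}w_k$ prescribed.
Summation gives
\[
h\sum_{k=1}^K\phi_k=1,\qquad
b_K:=h\sum_{k=K/2+1}^K\phi_k=\frac{\tanh(\omega/2)}{\cosh(\omega h/2)}<b,
\qquad b_K\to b .
\]
So the minimizer without sign constraint has $w_k=-\frac{1-b}{1-b_K}\phi_k$. It
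decreases from $\sigma_0=1$ to $\sigma_K=\frac{b-b_K}{1-b_K}>0$, and therefore
minimizes $\Fd$ in $\A^K$. But $\eta_\bs(1)=\sigma_K\to0$, so $\sigma^*(1)=0$.
\end{xmpl}

\begin{rmrk}[Compatibility of boundary conditions]
In the Hermite case, a recovery sequence for any $\sigma\in\A$ has
$p^K=\dot\eta^K(0)\to p$ and $q^K=\dot\eta^K(1)\to q$. So our assumption on the
data is necessary.

In the periodic case, suppose that $\bar t_1=0$ and $\bar t_I=1$. Admissible curves
exist only if $\bar\sigma_1=\bar\sigma_I$. The discrete constraints then force
$\sigma_1=\sigma_K=\sigma_0$, so no admissible curve with $\dot\sigma(0)\ne0$ has a
recovery sequence.

This restriction disappears if periodicity is instead imposed by working on the
circle $\R/\mathbb Z$, a variant also indicated in \cite[Section~5]{JRE}. Indices
are then read modulo $K$, both sums in \eqref{eq:Fd} have $K$ terms, and
\eqref{eq:eta} is used for every $k$. Theorem~\ref{thm:main} holds with the same
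proof: there are no end intervals in Lemma~\ref{lem:jensen}, and one takes
$u^K=\sigma$ for $\sigma\in\A$ in Lemma~\ref{lem:samples}.
\end{rmrk}

\end{document}
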